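# Supervised Matrix Factorization: Exponentially Long Valleys and the Complexity of Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) couples a low-rank factorization with a logistic classifier and is usually trained by block coordinate descent (BCD). Lee, Lyu and Yao (2024) bound the stationarity gap of BCD after $T$ iterations by $O(T^{-1/2}\log T)$ and state an iteration complexity of $\tilde O(\varepsilon^{-1})$. We show that the exponent $1/2$ is optimal in the worst case, already at rank one and on very small data sets. For every small $\varepsilon$, we construct a data set with at most $2\log_2(1/\varepsilon)$ features on which BCD needs more than $\varepsilon^{-2}$ iterations to reach an $\varepsilon$-stationary point. This holds for all admissible step sizes and all initial points in a certain ball. The sample size, tuning parameter, constraint radii and inverse radius of the ball are polylogarithmic in $1/\varepsilon$. The same signed data work for the filter-based and feature-based models, with or without nonnegativity constraints on the factors, and for exact and proximal block minimization. Under norm constraints, with polylogarithmically bounded parameters and step sizes, we prove two converses. Without labels, rank-one factorization takes $\tilde O(\varepsilon^{-1})$ iterations. For the rank-one filter-based model, our number of features is optimal up to a factor $O(\log\log(1/\varepsilon))$.

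## 1. Introduction

*Supervised matrix factorization* (SMF) learns a dictionary that both reconstructs the data and predicts their labels. Its objective is the sum of a factorization loss and a classification loss. The sum is non-convex, but it is convex in each block of parameters, so *block coordinate descent* (BCD) is the natural training method.

Lee, Lyu and Yao (2024, Theorem 4.4) analyze BCD with adaptive step sizes. Part (i) of their theorem bounds the smallest stationarity gap among $T$ iterates by $O(T^{-1/2}\log T)$. Part (ii) states that the gap falls below $\varepsilon$ within $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ iterations. With their definition of the gap, part (i) gives only about $\varepsilon^{-2}$ iterations, so the two parts differ by a full power of $\varepsilon$.

There is reason to hope for the faster bound. Logistic regression is convex, and unconstrained matrix factorization has no spurious local minima. The SMF objective is also analytic, so it is far from the functions used in general lower bounds. The goal of this paper is to determine which exponent is correct. We find that the two losses together can form an exponentially long valley, and that the answer changes from $1$ to $2$ when the number of features is about $\log(1/\varepsilon)$.

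### 1.1. Contributions

Let $p$ be the number of features. All results concern binary labels without auxiliary covariates. The lower bounds are worst-case over the data and the initial point.

- **A tight lower bound.** On rank-one instances of polylogarithmic size, BCD needs more than $\min\{\varepsilon^{-2},2^{p/2}\varepsilon^{-1}\}$ iterations (Theorem 4.2 and Corollary 4.5). The proof applies to a class of monotone methods, even if they know the instance in advance.
- **Exponential constants.** Any bound of order $\varepsilon^{-\gamma}$ with $\gamma<2$ that is polynomial in the other parameters has a constant exponential in $p$ (Corollary 4.3). This applies to part (ii) above.
- **Upper bounds.** For rank-one filter-based SMF under norm constraints, with polylogarithmically bounded parameters and step sizes, BCD needs at most $\varepsilon^{-1}(\log\varepsilon^{-1})^{O(p)}$ iterations. Without the classification loss, the exponent $O(p)$ becomes $O(1)$ (Theorem 4.4).

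### 1.2. Related works

The analysis of Lee et al. (2024) rests on the block majorization-minimization theory of Lyu & Li (2023). An early version of that work (Lyu, 2020) uses the threshold $\sqrt\varepsilon$ to define $\varepsilon$-stationarity, and under that convention parts (i) and (ii) agree. Lee et al. (2023) give a different algorithm that converges linearly on well-conditioned SMF problems with a low-rank lifted solution. We know of no earlier lower bound on the iteration complexity of BCD for SMF.

For general smooth functions, $\varepsilon^{-2}$ is sharp for gradient descent (Cartis et al., 2010) and for all first-order methods (Carmon et al., 2020). Zhou et al. (2026) prove the latter for randomized methods in dimension seven. These results use functions designed for the purpose and do not apply to a prescribed analytic model on a small domain. For a fixed analytic objective, Kurdyka–Łojasiewicz theory shows that bounded descent sequences have finite length (Xu & Yin, 2013; Bolte et al., 2014). This leads to rates $o(1/T)$ with instance-dependent constants (see Josz, 2023). Our lower bound shows how large those constants are for SMF.

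Our valley is a complex version of Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban & Overton, 2012), whose piecewise linear descent paths need exponentially many segments (Jarre, 2013). The idea of doubling an angle at each coordinate comes from there. Our contribution is to realize such a valley inside rank-one SMF, accurately enough to obtain the exact exponent $2$. The accuracy comes from the exponential convergence of the periodic trapezoidal rule (Trefethen & Weideman, 2014). Our upper bound adapts the quantitative Sard theorem of Yomdin (1983) and the talweg method of D'Acunto & Kurdyka (2021).

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The projection onto a convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Let $\varphi(v)=\log(1+e^v)$ and $\sigma=\varphi'$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. A term $o(1)$ tends to zero with $\varepsilon$, uniformly in all other quantities.

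### 2.2. Model formulation

The data are $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $y\in\{0,1\}^n$. The parameter is $Z=(W,H,\beta)$, with $W\in\mathbb R^{p\times r}$, $H=[h_1,\dots,h_n]\in\mathbb R^{r\times n}$ and $\beta\in\mathbb R^r$. It lies in a product $\Theta=\mathcal C_1\times\mathcal C_2\times\mathcal C_3$ of compact convex sets. The objective is

$$
f(Z)=\xi\|X-WH\|^2+\sum_{i=1}^n\ell(y_i,v_i),\qquad \ell(y,v)=\varphi(v)-yv. \tag{1}
$$

The activation is $v_i=\beta^TW^Tx_i$ in the filter-based model (SMF-W) and $v_i=\beta^Th_i$ in the feature-based model (SMF-H). At rank one we write $W=w$ and $H=h^T$. As in Lee et al. (2024), a point is *$\varepsilon$-stationary* if

$$
\operatorname{Gap}(Z):=\sup_{Z'\in\Theta,\ \|Z'-Z\|\le1}\langle-\nabla f(Z),Z'-Z\rangle\le\varepsilon .
$$

## 3. Methods

### 3.1. Sketch of idea

In rank-one SMF-W, put $a=\beta w$ and minimize over $h$. Up to a constant, what remains is

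$$
\sum_i\ell(y_i,x_i^Ta)-\xi\,\frac{\|X^Ta\|^2}{\|a\|^2}.
$$

For large $\xi$, SMF-H reduces to nearly the same function. We choose the data so that the quadratic parts of these two terms almost cancel in $2d$ directions. The cubic and quartic terms of the logistic loss then become visible. We arrange for the result to approximate a multiple of

$$
P(\zeta)=\sum_{j=1}^{d}(|\zeta_j|^2-1)^2+\sum_{j=1}^{d-1}|\zeta_{j+1}-\zeta_j^2|^2+(|\zeta_d|^2-1)^2,\qquad \zeta\in\mathbb C^d. \tag{2}
$$

The zero set of $P$ is the closed curve $\zeta_j=e^{\mathrm i2^{j-1}\theta}$, whose length is of order $2^d$. One further sample tilts this curve, so that a descent method must travel a constant fraction of it.

The Taylor approximation has only polynomial accuracy. This suffices to build the walls of the valley, but it cannot exclude stationary points on a floor of exponentially small slope. For that we place the samples on rings of $N$ equally spaced points. Apart from the tilt, the reduced objective is then invariant under motion along the valley, up to an error of order $2^de^{-N}$ times a polynomial in $N$.

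### 3.2. BCD and descent sequences

One iteration of BCD updates the blocks $Z^{(1)}=W$, $Z^{(2)}=H$ and $Z^{(3)}=\beta$ in turn by

$$
Z^{(i)}\leftarrow\Pi_{\mathcal C_i}\big(Z^{(i)}-\eta\nabla_if(Z)\big).
$$

The step size may change at every update, and it is *admissible* if $0<\eta\le1/L_i$. Here $L_i$ are the block Lipschitz constants of Lee et al. (2024, Lemmas C.3 and C.9), with the logistic curvature bounded by $1/4$:

| | $L_1$ | $L_2$ | $L_3$ |
|---|---|---|---|
| SMF-W | $\frac14\Vert\beta\Vert^2\Vert X\Vert_2^2+2\xi\Vert H\Vert_2^2$ | $2\xi\Vert W\Vert_2^2$ | $\frac14\Vert W\Vert_2^2\Vert X\Vert_2^2$ |
| SMF-H | $2\xi\Vert H\Vert_2^2$ | $\frac14\Vert\beta\Vert^2+2\xi\Vert W\Vert_2^2$ | $\frac14\Vert H\Vert_2^2$ |

This covers their Algorithms 1 and 2. By the descent lemma, an admissible update $Z\to Z^+$ satisfies

$$
f(Z)-f(Z^+)\ge\frac1{2\eta}\|Z^+-Z\|^2. \tag{3}
$$

The point $Z=0$ is stationary whenever it is feasible, so a lower bound must restrict the algorithm. We use the following class at rank one.

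**Definition 3.1.** A sequence $(Z_k)$ in $\Theta$ is a *descent sequence* if $f\le f(Z_0)$ on every segment $[Z_k,Z_{k+1}]$. For $\rho>0$, it is a *$\rho$-descent sequence* if also

$$
f(Z_k)-f(Z_{k+1})\ge\rho\,\|h_k\|^2\|w_{k+1}-w_k\|^2\quad\text{for all }k. \tag{4}
$$

Since $f$ is convex in each block, any method that changes one block at a time without increasing $f$ produces a descent sequence. The block updates of BCD form a $\xi$-descent sequence, by (3) and $L_1\ge2\xi\|h\|^2$. So do the updates of exact and proximal block minimization, because $f$ is $2\xi\|h\|^2$-strongly convex in $w$. The order of the blocks is arbitrary in all three cases.

### 3.3. The hard data set

Fix a small $\varepsilon>0$. Define $N$ and choose an integer $d$ by

$$
N=6\left\lceil\tfrac13\log\tfrac1\varepsilon\right\rceil,\qquad d\ge2,\qquad 2^d\varepsilon\le N^{-7}. \tag{5}
$$

Set $p=2d+1$, $n=N^4$, $\xi=N^{16}$, and

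$$
\delta=N^{-2},\quad \lambda=\frac\delta{32},\quad b=\delta\sqrt{N/2},\quad \nu=2^d\varepsilon N^{-13},\quad \tau_*=\log5,\quad \Lambda=\frac{5N^{-7}}{216\cdot128}.
$$

Let $\kappa_1=2$, $\kappa_d=3$, and $\kappa_j=1$ for $1<j<d$. Define $S_j$ by the linear equation

$$
\frac5{72}S_j-\frac{\xi}{n\tau_*^2}(S_j-1)=-\frac{\Lambda\kappa_j}{b^2}. \tag{6}
$$

Then $0<S_j-1=O(N^{-12})$. Put $\alpha_1=\sqrt{S_1}$ and $\alpha_j=\sqrt{S_j-\lambda^2}$ for $j\ge2$, so that $\alpha_j=1+O(\delta^2)$.

Identify $\mathbb R^p$ with $\mathbb R\times\mathbb C^d$ by a real linear isometry sending $p^{-1/2}(1,\dots,1)$ to $(1,0)$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb C^d$, let $e_{d+1}=0$, and let $\omega=e^{2\pi\mathrm i/N}$. Every sample has the form $(n^{-1/2},u)$, and there are three kinds.

- **Ring samples** have label $1$ and $u=\sqrt{2/N}\,(\alpha_j\omega^me_j+\lambda\omega^{2m}e_{j+1})$, for $1\le j\le d$ and $0\le m<N$.
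- **One tilt sample** has label $1$ and $u=(\nu/b)e_1$.
- **Plain samples**, the remaining ones, have $u=0$. Their labels are chosen so that exactly $5n/6$ of all labels equal $1$.

If $\nu$ is replaced by $0$, orthogonality of the characters of $\mathbb Z/N$ shows that $XX^T$ acts as $1$ on the real coordinate and as $S_j$ on the $j$th complex coordinate. Since $\nu/b=o(1)$, all $p$ singular values of $X$ are $1+o(1)$.

## 4. Statement of results

### 4.1. Assumptions

One number measures the size of a run of BCD.

**Assumption 4.1** (Size $K\ge2$). Each $\mathcal C_i$ is a centered Frobenius ball of radius in $[1,K]$, or the nonnegative part of such a ball. The quantities $n$, $\xi$ and $\|X\|_2$ are at most $K$. The step sizes are admissible and lie in $[1/K,K]$.

Let $T_\varepsilon$ be the first iteration $t\ge1$ at which the BCD iterate is $\varepsilon$-stationary.

### 4.2. How slow can BCD be?

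**Theorem 4.2** (Lower bound). *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $N,d$ as in (5). Take the instance of Section 3.3 with $r=1$. Let $\mathcal C_1$ and $\mathcal C_2$ be centered balls of radius $2$, each with or without nonnegativity, and let $\mathcal C_3=[-6\sqrt n,6\sqrt n]$. For each of SMF-W and SMF-H, there is a ball $\mathcal B\subset\Theta$ of radius $2^d\varepsilon N^{-17}$ with these properties.*

**(i)** *Every descent sequence starting in $\mathcal B$ has $\operatorname{Gap}(Z_k)>\varepsilon$ for all $k\le2^dN^{-4}$.*

**(ii)** *Every $\rho$-descent sequence starting in $\mathcal B$ has $\operatorname{Gap}(Z_k)>\varepsilon$ for all $k\le\rho N^{-7}2^d/\varepsilon$.*

**(iii)** *BCD started in $\mathcal B$, with any admissible step sizes, has $T_\varepsilon>N^82^d/\varepsilon$. For the largest $d$ allowed by (5), the radius of $\mathcal B$ is at least $N^{-24}/2$, and*

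$$
p\le2\log_2(1/\varepsilon),\qquad T_\varepsilon>\varepsilon^{-2}.
$$

Part (iii) also holds for exact and proximal block minimization. The instance satisfies the assumptions of Lee et al. (2024), since its constraint sets are compact and convex and its activations are $O(N^2)$ on $\Theta$. With a constant step size $1/K$, it satisfies Assumption 4.1 for any $K\ge CN^{16}$.

The BCD iteration bound extends to every higher rank and every larger number of features. Pad the data and an initial point with zeros. The gradient vanishes in the new coordinates, so BCD never moves them, and enlarging the feasible set cannot decrease the gap.

**Corollary 4.3** (Exponential constants). *Fix $0\le\gamma<2$ and one of the two models. Suppose that, for all small $\varepsilon$, every rank-one run satisfying Assumption 4.1 obeys*

$$
T_\varepsilon\le C(p)\,(K\log\varepsilon^{-1})^{O(1)}\,\varepsilon^{-\gamma}.
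$$

*Then $C(p)\ge2^{(2-\gamma)p/2}\,p^{-O(1)}$ for all large $p$.*

*Proof.* Take $d=\lfloor(p-1)/2\rfloor$ and $\varepsilon=2^{-d}d^{-8}$. Then $N=O(d)$, condition (5) holds, and we can take $K=d^{O(1)}$. Theorem 4.2(iii) gives $T_\varepsilon>d^{-8}\varepsilon^{-2}$. Compare this with the assumed bound. ∎

Thus the rate in Theorem 4.4(i) of Lee et al. (2024) cannot be improved by any power of $T$, even with constants subexponential in $p$. Their part (ii) can hold only with a constant exponential in $p$, if its dependence on $K$ is polynomial.

### 4.3. How many features does it take?

**Theorem 4.4** (Upper bounds). *Under Assumption 4.1, the following hold for both models, every initial point, and $0<\varepsilon\le1/3$.*

**(i)** $T_\varepsilon\le K^{O(1)}\varepsilon^{-2}$.

**(ii)** *$T_\varepsilon\le(K\log\varepsilon^{-1})^{O(D)}\varepsilon^{-1}$ with $D=r(p+n+1)$. For SMF-W with $\mathcal C_2$ a full ball, one may take $D=r(2p+r+1)$.*

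**(iii)** *If the classification loss is deleted from (1), $r=1$, and $\mathcal C_1,\mathcal C_2$ are full balls, then $T_\varepsilon\le K^{O(1)}\varepsilon^{-1}$.*

Part (i) is the standard estimate, included for comparison. Part (iii) applies to the data of Theorem 4.2, so the slowdown there is caused by the labels.

**Corollary 4.5** (The exponent changes at logarithmic dimension). *Let $T^*(\varepsilon,p)$ be the supremum of $T_\varepsilon$ over all runs of rank-one SMF-W with $p\ge5$ features, full ball constraints, and size $K=(\log\varepsilon^{-1})^{17}$. For all small $\varepsilon$,*

$$
\min\left\{\frac1{\varepsilon^2},\ \frac{2^{p/2}}\varepsilon\right\}\le T^*(\varepsilon,p)\le\min\left\{\frac{(\log\varepsilon^{-1})^{O(1)}}{\varepsilon^2},\ \frac{(\log\varepsilon^{-1})^{O(p)}}\varepsilon\right\}.
$$

*In particular, $T^*=\varepsilon^{-1+o(1)}$ if $p=o(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$, and $T^*=\varepsilon^{-2+o(1)}$ if $p\ge2\log_2\varepsilon^{-1}$.*

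*Proof.* The upper bound is Theorem 4.4. For the lower bound, apply Theorem 4.2(iii) with the largest $d\le(p-1)/2$ allowed by (5), and pad with zero features. ∎

Theorems 4.2 and 4.4 are proved in Appendices A and B.

## 5. Conclusion and Limitations

The worst-case complexity of BCD for SMF has exponent $2$, and logarithmically many features suffice to attain it at rank one. A faster guarantee must use further properties of the data or the initial point, or an algorithm outside Definition 3.1.

The hard data have entries of both signs and a nearly flat spectrum, and the initial ball is chosen adversarially. We make no claim about nonnegative data, random initialization, or non-monotone methods. The upper bound in terms of $p$ alone covers SMF-W without sign constraints on $H$. It leaves a gap between $2^{p/2}$ and $(\log\varepsilon^{-1})^{O(p)}$.

## A. Proof of Theorem 4.2

Throughout, $\varepsilon$ is small and $N$ is large. We use the following consequences of (5):

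$$
d\le N,\qquad e^{-N}\le\varepsilon^2,\qquad \nu\le N^{-20},\qquad db^2\le N^{-2}.
$$

### A.1. Coordinates and the valley

We treat both models together. For $w\ne0$ and $\beta>0$, set

$$
(a,\chi)=\begin{cases}(\beta w,\ 0)&\text{for SMF-W},\\ (\beta w/\|w\|^2,\ 1)&\text{for SMF-H},\end{cases}\qquad s=\|a\|\|w\|\,h-X^Ta,\qquad \mu=\frac{\xi}{\|a\|^2}.
$$

The point $Z$ is recovered from $a$, $s$ and $\varrho=\|w\|$ by

$$
w=\frac{\varrho a}{\|a\|},\qquad h=\frac{X^Ta+s}{\varrho\|a\|},\qquad \beta=\varrho^{2\chi-1}\|a\|. \tag{7}
$$

Hence $wh^T=a(X^Ta+s)^T/\|a\|^2$, and the activations are $x_i^Ta+\chi s_i$. Expanding (1) gives

$$
f(Z)=F(a,s):=\xi\|X\|^2+\sum_i\Big[\ell(y_i,x_i^Ta+\chi s_i)+\mu s_i^2-\mu(x_i^Ta)^2\Big]. \tag{8}
$$

Write $a=(\sqrt n\,\tau,\ b\zeta)$ with $\tau\in\mathbb R$ and $\zeta\in\mathbb C^d$, and put $\zeta_{d+1}=0$. Then $x_i^Ta$ equals $\tau$ for a plain sample and $\tau+\nu\operatorname{Re}\zeta_1$ for the tilt sample. For the ring sample $(j,m)$ it equals $\tau+V_j(-2\pi m/N)$, where

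$$
V_j(\psi)=\delta\Big[\alpha_j\operatorname{Re}(\zeta_je^{\mathrm i\psi})+\lambda\operatorname{Re}(\zeta_{j+1}e^{2\mathrm i\psi})\Big].
$$

Define

$$
\mathcal A=\{a:\ |\tau-\tau_*|\le\tfrac12,\ P(\zeta)\le\tfrac1{16}\},\qquad \mathcal V=\{Z\in\Theta:\ w\ne0,\ \beta>0,\ a\in\mathcal A,\ \|s\|\le\tfrac12\}.
$$

On $\mathcal A$ we have

$$
\tfrac34\le|\zeta_j|^2\le\tfrac54,\qquad 1\le x_i^Ta\le2.2,\qquad 1.1\sqrt n\le\|a\|\le2.2\sqrt n,\qquad cN^{12}\le\mu\le CN^{12}.
$$

**Lemma A.1** (The constraints leave room). *The set $\mathcal V$ is compact. On it, $0.49\le\|w\|,\|h\|\le2$ and*

$$
\operatorname{Gap}(Z)\ge cN^{-2}\|\nabla f(Z)\|.
$$

*If $a\in\mathcal A$, $\|s\|\le1/2$ and $\varrho=1$, then (7) defines a point of $\mathcal V$ at distance at least $cN^{-2}$ from the boundary of $\Theta$.*

*Proof.* Let $a\in\mathcal A$ and $\|s\|\le1/2$. The singular values of $X$ are $1+o(1)$, so (7) gives $\|w\|\|h\|=1+o(1)$. If both norms are at most $2$, then both are at least $0.49$, and $\sqrt n/2\le\beta\le5\sqrt n$. Thus $\mathcal V$ stays away from $w=0$ and $\beta=0$, and it is compact.

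The unit vector $a/\|a\|$ is within $O(N^{-3})$ of $p^{-1/2}(1,\dots,1)$. Also $x_i^Ta+s_i\ge1/2$. By (7), all entries of $w$ and $h$ in the original coordinates are at least $cN^{-2}$. The last assertion of the lemma follows.

For the gap, let $Z\in\mathcal V$ and $U=(w,-h,(2\chi-1)\beta)$. This direction is tangent to the curve on which only $\varrho$ varies, so $\langle\nabla f,U\rangle=0$. Also $\|U\|\le6\sqrt n$. Put $Z'=Z\pm U/(12\sqrt n)$, choosing the sign that shrinks the longer of $w$ and $h$. The shorter one has norm at most $1+o(1)$. Hence $\|Z'-Z\|\le1/2$, and a ball of radius $cN^{-2}$ about $Z'$ lies in $\Theta$. Testing the gap on this ball proves the inequality. ∎

### A.2. The walls

**Lemma A.2.** *There is a number $f_*$ such that $\min_{\mathcal V}f\le f_*+CN^{-8}$ and, on $\mathcal V$,*

$$
f-f_*\ge\Lambda P(\zeta)+\frac n{50}(\tau-\tau_*)^2+\frac\mu2\|s\|^2-CN^{-8}. \tag{9}
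$$

*A continuous path in $\Theta$ that starts in $\mathcal V$, and on which $f<f_*+\Lambda/17$, stays in $\mathcal V$.*

*Proof.* First take $s=0$. Replacing $\nu$ by $0$ changes the sum in (8) by $O(\mu\nu)=O(N^{-8})$, so we make this replacement.

Let $\langle\cdot\rangle$ denote the average over $\psi=-2\pi m/N$. For $N>8$, it agrees with the average over the circle on trigonometric polynomials of degree at most $8$. Therefore $\langle V_j\rangle=0$ and

$$
\langle V_j^2\rangle=\frac{\delta^2}2\big(\alpha_j^2|\zeta_j|^2+\lambda^2|\zeta_{j+1}|^2\big),\quad
\langle V_j^3\rangle=\frac34\delta^3\alpha_j^2\lambda\operatorname{Re}(\zeta_j^2\bar\zeta_{j+1}),\quad
\langle V_j^4\rangle=\frac38\delta^4|\zeta_j|^4+O(\delta^5).
$$

Put $\bar\ell(\tau)=\varphi(\tau)-5\tau/6$, and expand $\varphi$ at $\tau$ to fourth order. The total remainder is $O(Nd\delta^5)=O(N^{-8})$, so

$$
\begin{aligned}
\sum_i\ell(y_i,x_i^Ta)={}&n\bar\ell(\tau)+\frac{\varphi''(\tau)}2b^2\sum_jS_j|\zeta_j|^2\\
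&+N\delta^4\sum_j\left[\frac{\varphi'''(\tau)}{256}\operatorname{Re}(\zeta_j^2\bar\zeta_{j+1})+\frac{\varphi''''(\tau)}{64}|\zeta_j|^4\right]+O(N^{-8}).
\end{aligned}
$$

The factorization term is

$$
-\mu\|X^Ta\|^2=-\xi-\frac{\xi b^2\sum_j(S_j-1)|\zeta_j|^2}{n\tau^2+b^2\|\zeta\|^2}.
$$

Replace $\tau$ by $\tau_*$ in the three derivatives of $\varphi$, and replace the last denominator by $n\tau_*^2$. Since $db^2\le N^{-2}$ and $\xi(S_j-1)/n=O(1)$, the error is $O(N^{-2}|\tau-\tau_*|+N^{-8})$.

At $\tau_*$ we have

$$
\varphi'=\tfrac56,\qquad\varphi''=\tfrac5{36},\qquad\varphi'''=-\tfrac5{54},\qquad\varphi''''=\tfrac5{216}.
$$

By (6) and the definition of $\Lambda$, the terms depending on $\zeta$ add up to

$$
\Lambda\sum_j\Big[2|\zeta_j|^4-2\operatorname{Re}(\zeta_j^2\bar\zeta_{j+1})-\kappa_j|\zeta_j|^2\Big]=\Lambda\big(P(\zeta)-d-1\big).
$$

Collecting the constants into $f_*$, we obtain

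$$
F(a,0)=f_*+n\big(\bar\ell(\tau)-\bar\ell(\tau_*)\big)+\Lambda P(\zeta)+O\big(N^{-2}|\tau-\tau_*|+N^{-8}\big). \tag{10}
$$

Taking $\tau=\tau_*$, $\zeta=(1,\dots,1)$ and $\varrho=1$ proves the bound on $\min_{\mathcal V}f$.

Next, $\bar\ell'(\tau_*)=0$ and $\varphi''\ge0.09$ on $|\tau-\tau_*|\le1/2$. Hence $\bar\ell(\tau)-\bar\ell(\tau_*)\ge(\tau-\tau_*)^2/25$. The error in (10) is at most $n(\tau-\tau_*)^2/50+O(N^{-8})$. Since $\ell$ is $1$-Lipschitz in its second argument,

$$
F(a,s)-F(a,0)\ge\mu\|s\|^2-\sqrt n\|s\|\ge\frac\mu2\|s\|^2-\frac n{2\mu},
$$

and $n/\mu=O(N^{-8})$. This proves (9).

Finally, $N^{-8}=o(\Lambda)$. By (9), at any point of $\mathcal V$ with $f<f_*+\Lambda/17$, the bounds on $\tau$, $P$ and $s$ defining $\mathcal V$ are strict. The set of times at which the path lies in $\mathcal V$ is therefore both open and closed. ∎

### A.3. The floor

Let $R_\theta$ fix $\tau$ and multiply $\zeta_j$ by $e^{\mathrm i2^{j-1}\theta}$. It preserves $\|a\|$, $\mu$, $P$ and $\mathcal A$. Put

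$$
G(a)=\min_{s\in\mathbb R^n}F(a,s),\qquad \dot G(a)=\frac d{d\theta}G(R_\theta a)\Big|_{\theta=0}.
$$

**Lemma A.3.** *For $a\in\mathcal A$, the minimizer $s^*(a)$ has norm at most $1/2$, and*

$$
\dot G(a)=\mu\nu\big(B(a)\operatorname{Im}\zeta_1+o(1)\big)\qquad\text{with }2\le B(a)\le5.
$$

*Proof.* By (8), $G(a)=\xi\|X\|^2+\sum_ig_{y_i}(x_i^Ta)$, where

$$
g_y(v)=\min_{z\in\mathbb R}\big[\ell(y,v+\chi z)+\mu z^2\big]-\mu v^2.
$$

The number $\mu$ is constant along the orbit. The minimizer $z_y(v)$ and the derivative of $g_y$ satisfy

$$
z_y=\frac{\chi\,\big(y-\sigma(v+\chi z_y)\big)}{2\mu},\qquad g_y'(v)=\sigma(v+\chi z_y)-y-2\mu v. \tag{11}
$$

In particular, $\|s^*\|\le\sqrt n/(2\mu)\le1/2$.

On the strip $|\operatorname{Im}v|\le\pi/2$ we have $\operatorname{Re}e^{\pm v}\ge0$. Hence $|\sigma|$, $|1-\sigma|$ and $|\sigma'|$ are at most $1$ there. For $|\operatorname{Im}v|<1$, the first equation in (11) is thus a uniform contraction on the disc $|z|\le1/2$. Its iterates converge uniformly. So $z_y$ and $g_y'$ extend holomorphically to this strip, with $|g_y'(v)|\le1+2\mu|v|$.

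Let $E_j(\psi)=\frac d{d\psi}g_1(\tau+V_j(\psi))$. Ring $j$ contributes

$$
2^{j-1}\sum_{m=0}^{N-1}E_j(-2\pi m/N)
$$

to $\dot G(a)$. The trigonometric polynomial $V_j$ extends to an entire function, and both $V_j$ and $V_j'$ are $O(\delta)$ on $|\operatorname{Im}\psi|\le1$. Hence $E_j$ is holomorphic near this strip and is $O(\mu\delta)$ on it. Shifting the contour bounds its $k$th Fourier coefficient by $C\mu\delta e^{-|k|}$. Its zeroth coefficient vanishes, because $E_j$ is the derivative of a periodic function.

The sum over $m$ retains only the frequencies divisible by $N$, so it is $O(N\mu\delta e^{-N})$. All rings together contribute

$$
O(2^d\mu e^{-N})=O(\mu\nu\cdot\varepsilon N^{13})=o(\mu\nu).
$$

Plain samples contribute nothing. The tilt sample contributes $-g_1'(v)\,\nu\operatorname{Im}\zeta_1$, where $v=\tau+\nu\operatorname{Re}\zeta_1\in[1,2.2]$. By (11), $2\mu\le-g_1'(v)\le5\mu$. ∎

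**Lemma A.4.** *If $Z\in\mathcal V$ and $\zeta_1$ has an argument within $1$ of $\pi/2$, then $\operatorname{Gap}(Z)>\varepsilon$.*

*Proof.* We have $\operatorname{Im}\zeta_1\ge\sqrt{3/4}\,\cos1>0.4$. Lemma A.3 gives $\dot G(a)\ge c\mu\nu$.

Let $\dot a=\frac d{d\theta}R_\theta a|_{\theta=0}$. Then $\|\dot a\|\le2^db$, so $\|\dot a\|/\|a\|\le2^dN^{-7/2}$. Differentiating (8) along the orbit, with $s$ fixed, gives

$$
\dot F(a,s)=\sum_i\big[\sigma(x_i^Ta+\chi s_i)-y_i-2\mu x_i^Ta\big]\,x_i^T\dot a.
$$

By (11), $\dot G(a)=\dot F(a,s^*)$. By (7) with $\varrho$ fixed, $\dot F(a,s)=\langle\nabla f(Z),\dot Z\rangle$, where

$$
\dot Z=\left(\frac{\varrho\dot a}{\|a\|},\ \frac{X^T\dot a}{\varrho\|a\|},\ 0\right),\qquad\|\dot Z\|\le C\frac{\|\dot a\|}{\|a\|}.
$$

The function $F(a,\cdot)$ is $2\mu$-strongly convex, with gradient $\nabla_hf/(\varrho\|a\|)$. Therefore

$$
|\dot F(a,s)-\dot F(a,s^*)|\le\tfrac14\|s-s^*\|\,\|X^T\dot a\|\le C\,\frac{\|\nabla f\|\,\|\dot a\|}{\mu\|a\|}.
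$$

Combining these estimates yields $c\mu\nu\le C2^dN^{-7/2}\|\nabla f\|$. Since $\mu\nu\ge c\,2^d\varepsilon/N$, we get $\|\nabla f\|\ge cN^{5/2}\varepsilon$. Lemma A.1 then gives $\operatorname{Gap}(Z)\ge cN^{1/2}\varepsilon>\varepsilon$. ∎

### A.4. Completing the proof

*The initial ball.* Let $Z^\star$ minimize $f$ on $\mathcal V$, and let $a^\star$ be its $a$-coordinate. Choose $\theta\in[0,2\pi]$ so that $\bar a=R_\theta a^\star$ has $\arg\zeta_1=\pi/2$. Let $\bar Z\in\mathcal V$ be given by (7) with $(a,s,\varrho)=(\bar a,s^*(\bar a),1)$. By Lemma A.3,

$$
f(\bar Z)=G(\bar a)\le G(a^\star)+CN^{12}\nu\le\min_{\mathcal V}f+CN^{12}\nu.
$$

Let $\mathcal B$ be the ball about $\bar Z$ of radius $\nu N^{-4}=2^d\varepsilon N^{-17}$. It lies in $\Theta$ by Lemma A.1. Since $\|\nabla f\|=O(N^{16})$ on $\Theta$, on $\mathcal B$ we have

$$
f\le\min_{\mathcal V}f+CN^{12}\nu\le f_*+O(N^{-8})<f_*+\Lambda/17. \tag{12}
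$$

*The path is long.* Let $(Z_k)$ be a descent sequence with $Z_0\in\mathcal B$. By (12) and Lemma A.2, the polygonal path $\bar Z,Z_0,Z_1,\dots$ stays in $\mathcal V$. Along it, $|\zeta_{j+1}/\zeta_j^2-1|\le1/3$ for $j<d$.

Let $\theta_1$ be the continuous argument of $\zeta_1$ with initial value $\pi/2$. Define

$$
\theta_{j+1}=2\theta_j+\operatorname{Arg}(\zeta_{j+1}/\zeta_j^2).
$$

Each $\theta_j$ is a continuous argument of $\zeta_j$. Since $\arcsin(1/3)<0.34$, along the whole path

$$
|\theta_d-2^{d-1}\theta_1|\le0.34\cdot2^{d-1}.
$$

Suppose that $\operatorname{Gap}(Z_k)\le\varepsilon$. By Lemma A.4, $\theta_1$ has changed by more than $1$ between $\bar Z$ and $Z_k$. So $\theta_d$ has changed by at least $0.32\cdot2^{d-1}$.

The angle $\theta_d$ is also an argument of the last complex coordinate of $w$. That coordinate has modulus $\varrho b|\zeta_d|/\|a\|\ge cN^{-7/2}$. Hence $w$ has traveled a distance of at least $c2^dN^{-7/2}$. The initial segment $[\bar Z,Z_0]$ has length at most $N^{-24}$, so

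$$
\sum_{l<k}\|w_{l+1}-w_l\|\ge c\,2^dN^{-7/2}. \tag{13}
$$

Each summand is at most $4$, which proves **(i)**.

*The steps are short.* For a $\rho$-descent sequence, (4), (12) and $\|h_l\|\ge0.49$ give

$$
\sum_{l<k}\|w_{l+1}-w_l\|^2\le\frac{CN^{12}\nu}\rho=\frac{C\,2^d\varepsilon}{\rho N}.
$$

Together with (13) and the Cauchy–Schwarz inequality, this yields

$$
k\ge c\rho N^{-6}2^d/\varepsilon>\rho N^{-7}2^d/\varepsilon,
$$

proving **(ii)**.

For **(iii)**, take $\rho=\xi=N^{16}$, and note that one iteration consists of three updates. The largest admissible $d$ satisfies $N^{-7}/(2\varepsilon)<2^d\le N^{-7}/\varepsilon$, which gives the remaining claims. ∎

## B. Proof of Theorem 4.4

### B.1. Counting iterations

Let $\operatorname{Slope}(Z)$ be the distance from $-\nabla f(Z)$ to the normal cone of $\Theta$ at $Z$. Then $\operatorname{Gap}\le\operatorname{Slope}$. On the product of the three balls, $f$ and its first two derivatives are bounded in norm by $K^{O(1)}$.

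Let $Z_t$ be the iterates of BCD, and let $\tilde Z$ be the point just before block $i$ is updated in iteration $t$. The vector

$$
-\nabla_if(\tilde Z)-\eta^{-1}\big(Z_t^{(i)}-Z_{t-1}^{(i)}\big)
$$

is normal to $\mathcal C_i$ at $Z_t^{(i)}$. Thus $\operatorname{Slope}(Z_t)\le K^{O(1)}\|Z_t-Z_{t-1}\|$. By (3), there is $B=K^{O(1)}$ such that

$$
f(Z_{t-1})-f(Z_t)\ge\operatorname{Slope}(Z_t)^2/B,\qquad\operatorname{Slope}(Z_t)\le B. \tag{14}
$$

Summing (14) proves part **(i)**. For the other parts, define

$$
A_\gamma=\{f(Z):\ Z\in\Theta,\ \operatorname{Slope}(Z)\le\gamma\}.
$$

**Lemma B.1.** *Suppose that for every $\gamma\ge\varepsilon$, the set $A_\gamma$ can be covered by $M$ intervals of length $\gamma$. Then $T_\varepsilon\le1+6BM/\varepsilon$.*

*Proof.* Let $\gamma=2^j\varepsilon$ with $j\ge1$, and consider the indices $t\ge1$ with $\gamma/2<\operatorname{Slope}(Z_t)\le\gamma$. If there are any, then $\gamma<2B$. By (14), their objective values are at least $\gamma^2/(4B)$ apart. So there are at most $M(1+4B/\gamma)\le6BM/\gamma$ of them. Sum over $j$. ∎

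### B.2. Nearly critical values

We use Theorem 2 of Milnor (1964): a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components. The next lemma is a version of the quantitative Sard theorem. Its proof follows the talweg method of D'Acunto & Kurdyka (2021).

**Lemma B.2.** *Let $\mathcal M\subset\mathbb R^m$ be a product of three centered spheres with radii $R_i\in[1,K]$. Let $Q$ be a polynomial of degree at most $k$, where $k\ge2$. For $\gamma>0$, let $\Sigma\subseteq\mathcal M$ be the set where the gradient of $Q|_{\mathcal M}$ has norm at most $\gamma$. Then $Q(\Sigma)$ can be covered by $Kk^{O(m)}$ intervals of length $\gamma$.*

*Proof.* Let $x^{(i)}$ be $x$ with all blocks except the $i$th set to zero. The squared norm of the gradient on $\mathcal M$ is

$$
\Phi(x)=\|\nabla Q\|^2-\sum_{i=1}^3\langle\nabla Q,x^{(i)}\rangle^2/R_i^2,
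$$

a polynomial of degree at most $2k$. The set $\Sigma$ is a projection of $\{(x,u):x\in\mathcal M,\ \Phi(x)+u^2=\gamma^2\}$. By Milnor's bound, $Q(\Sigma)$ is a union of $k^{O(m)}$ intervals. It remains to bound its measure by $Kk^{O(m)}\gamma$.

Define $\Psi:\mathcal M\times\mathbb R^4\to\mathbb R^m$ by

$$
\Psi(x,\lambda)=-\nabla\Phi(x)+\lambda_0\nabla Q(x)+\sum_{i=1}^3\lambda_ix^{(i)}.
$$

Its domain has dimension $m+1$. By Sard's theorem, it has a regular value $v$ with $\|v\|\le\gamma^2/(2K)$. Then $\Gamma=\Psi^{-1}(v)$ is a smooth curve, possibly empty, and $|\langle v,x\rangle|\le\gamma^2$ on $\mathcal M$.

Almost every $z\in Q(\Sigma)$ is a regular value of $Q|_{\mathcal M}$. For such $z$, let $x$ minimize $\Phi+\langle v,\cdot\rangle$ on $\mathcal M\cap\{Q=z\}$. Comparison with a point of $\Sigma$ gives $\Phi(x)\le3\gamma^2$. The Lagrange multiplier rule gives $(x,\lambda)\in\Gamma$ for some $\lambda$. Therefore

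$$
|Q(\Sigma)|\le\int_{\Gamma\cap\{\Phi\le4\gamma^2\}}|dQ|\le2\gamma\sum_{j=1}^m\int_\Gamma|dx_j|=2\gamma\sum_{j=1}^m\int_{-K}^K\#\big(\Gamma\cap\{x_j=u\}\big)\,du.
$$

For almost every $u$, the set being counted is discrete, again by Sard's theorem. It is defined in $\mathbb R^{m+4}$ by equations of degree at most $2k$, so it has $k^{O(m)}$ points. ∎

*Proof of Theorem 4.4(ii).* On the product of the three balls, all activations lie in $[-K^3,K^3]$. The function $\sigma$ is holomorphic and bounded by $1$ on $|\operatorname{Im}v|\le\pi/2$. This strip contains the Bernstein ellipse of that interval with parameter $1+K^{-3}$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), a polynomial of degree $k$ approximates $\sigma$ on the interval to within $2K^3(1+K^{-3})^{-k}$.

Integrate this polynomial and substitute the result for $\varphi$ in (1). For a suitable $k$, we obtain a polynomial $Q$ of degree at most $K^{O(1)}\log\varepsilon^{-1}$ with

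$$
|f-Q|\le\varepsilon,\qquad\|\nabla f-\nabla Q\|\le\varepsilon
$$

on the product of the balls.

Let $\operatorname{Slope}(Z)\le\gamma$ with $\gamma\ge\varepsilon$. Delete the coordinates at which a sign constraint is active. Add one slack coordinate to each block, so that the block lies on the sphere of radius $R_i$. Regard $Q$ as independent of the slack coordinates.

On the retained coordinates, a normal vector to $\mathcal C_i$ is a multiple of $Z^{(i)}$, and it vanishes unless the slack is zero. It is therefore normal to the sphere. Hence the gradient of $Q$ on this product of spheres has norm at most $2\gamma$. There are at most $2^D$ choices of deleted coordinates. Lemma B.2 shows that Lemma B.1 applies with $M=(K\log\varepsilon^{-1})^{O(D)}$.

Now consider SMF-W with $\mathcal C_2$ a full ball. Both $f$ and $\operatorname{Slope}$ are invariant under $H\mapsto HO$, for every orthogonal matrix $O$ with $XO=X$. Fix a subspace of $\mathbb R^n$ of dimension $\min\{n,p+r\}$ that contains the rows of $X$. For each $H$, some such $O$ moves the rows of $H$ into this subspace. So every value in $A_\gamma$ is attained with the rows of $H$ in the subspace. Restricting to it does not increase the slope and leaves at most $r(2p+r+1)$ variables. The same argument applies. ∎

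### B.3. The problem without labels

*Proof of Theorem 4.4(iii).* Let $f=\xi\|X-wh^T\|^2$, suppose $\operatorname{Slope}(Z)\le\gamma$, and put $u=\|w\|\|h\|$. If $u=0$, then $f=\xi\|X\|^2$. Otherwise, let $\hat w,\hat h$ be the corresponding unit vectors and put $z=\hat w^TX\hat h$. Then

$$
f=\xi(\|X\|^2-2uz+u^2).
$$

The components of $\nabla_wf$ and $\nabla_hf$ orthogonal to $w$ and $h$ have norm at most $\gamma$. This gives

$$
2\xi u\|X\hat h-z\hat w\|\le K\gamma,\qquad2\xi u\|X^T\hat w-z\hat h\|\le K\gamma.
$$

So $2\xi u|z-\lambda|\le K\gamma$ for some eigenvalue $\lambda$ of the symmetric matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. This matrix has at most $2n+1$ distinct eigenvalues.

If both norm constraints are active, then $u=R_1R_2$, and $f$ is within $K\gamma$ of $\xi(\|X\|^2-2u\lambda+u^2)$.

Otherwise, the radial derivative in a block whose constraint is inactive gives $2\xi u|u-z|\le K\gamma$. Hence

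$$
\xi u|u-\lambda|\le K\gamma,\qquad f=\xi(\|X\|^2-u^2)+O(K\gamma).
$$

If $|u-\lambda|\ge u/2$, then $\xi u^2\le2K\gamma$. If $|u-\lambda|<u/2$, then $\xi|u^2-\lambda^2|\le\frac52K\gamma$.

In every case, $f$ is within $O(K\gamma)$ of one of $O(n)$ numbers that do not depend on $Z$. Lemma B.1 therefore applies with $M=O(K^2)$. ∎
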